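\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\BI}{\mathbb I}
\newcommand{\Cn}{\mathcal C_{p,n}}
\newcommand{\On}{\mathcal O_{p,n}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Conditions and Rates for the Strong Consistency of
Residual-Permuted Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many moments the Residual-Permuted Sums (RPS) method
needs for its exact confidence regions to shrink to the true parameter almost
surely. Szentp\'eteri and Cs\'aji proved this property for $\ell$-independent
regressors under fourth moment conditions. For regions of level $1-q/m$, we show
that moments of order $1+1/q$ suffice and that no lower order does. Above this
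order, the regressors need no independence or mixing condition. More generally,
we find the optimal trade-off between the almost sure rate and the moments of the
noises, the regressors and the co-regressors. For i.i.d.\ regressors we give a
necessary and sufficient series criterion, and for light tails a law of the
logarithm with its exact constant. If the permutations are updated recursively
instead of being redrawn, first moments suffice. All results also hold for the
ellipsoidal outer-approximation.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{model} identified from data can be used safely only if its
uncertainty is quantified. A confidence region should cover the true parameter
with a prescribed probability at every sample size, and it should exclude false
parameters as data accumulate. Randomized tests give the first property without
any moment condition. The second one is sensitive to heavy tails.

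Sign-Perturbed Sums (SPS) \cite{sps} builds exact regions from the symmetry of the
noise, and Data Perturbation methods \cite{dp} do so from other invariances. The
strong consistency of SPS was established in \cite{weyer,volpe}, and its sample
complexity was analysed in \cite{sc1,sc2}. For i.i.d.\ noises, Szentp\'eteri and
Cs\'aji \cite{rps} introduced Residual-Permuted Sums (RPS). Their main result,
\cite[Theorem 2]{rps}, is the uniform strong consistency of RPS. It assumes
$\ell$-independent regressors and co-regressors, and fourth moments of these, of
their products, and of the noises. It provides no rate. Exact coverage was later
extended to separable nonlinear models \cite{sep}, with experiments under infinite
variance noise, but without a consistency theorem. The power of a different
residual permutation test under heavy tails was studied in \cite{wen}, in
probability rather than almost surely.

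The underlying question is a strong law for randomly permuted sums; see
\cite{frolov} for earlier laws of this kind. For weighted sums of i.i.d.\
variables, with moments of order $a$ for the weights and $b$ for the variables,
the classical normalization is $n^{1/a+1/b}$ \cite{cuzick,bai}. We show that an RPS
region of level $1-q/m$ is governed by the exponent
\begin{equation}\label{eq:kappa}
 \kappa(a,b)\doteq\frac1{\min(a,b)}+\frac1{q\max(a,b)},
\end{equation}
which is the classical one only for $q=1$. The reason is that a permuted sum is
typically large because an extreme co-regressor meets an extreme residual, and the
region is large only if this happens for $q$ permutations at once.

Let the co-regressors, noises and regressors have moments of orders $a$, $b$ and
$c$, and let $0\le\gamma<1/2$. Our main result, Theorem~\ref{thm:main}, states that
these moments guarantee an almost sure radius of $o(n^{-\gamma})$ if and only if
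\[
 \kappa(a,c)\le1\qquad\text{and}\qquad\kappa(a,b)\le1-\gamma .
\]
It contains \cite[Theorem 2]{rps} and follows from a series criterion
(Theorem~\ref{thm:crit}). For $\kappa(a,b)<1/2$, the exact rate is
$\sqrt{\log n/n}$ and we compute the constant (Theorem~\ref{thm:log}). With
recursively updated permutations, first moments are enough for consistency
(Theorem~\ref{thm:nested}). Finally, these results carry over to the outer
ellipsoids (Theorem~\ref{thm:eoa}).

\section{Problem Setting}
This section describes the model and compares our assumptions with those of
\cite{rps}.

\subsection{Data Generation}
The observations satisfy
\[
 Y_t=\varphi_t\tr\theta^*+W_t,\qquad t\in[n]\doteq\{1,\dots,n\},
\]
with regressors $\varphi_t\in\mathbb R^d$, scalar noises $W_t$ and an unknown
$\theta^*\in\mathbb R^d$. The user supplies co-regressors $\psi_t\in\mathbb R^d$
and positive semidefinite shaping matrices $R_n$. We call the sequences
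$\{\varphi_t\},\{\psi_t\},\{W_t\},\{R_n\}$ the \emph{data}. We write
$\bar x_n\doteq\frac1n\sum_{t\le n}x_t$ and
$V_n\doteq\frac1n\sum_{t\le n}\psi_t\varphi_t\tr$. Norms are Euclidean or spectral,
and $N$ always runs over the powers of two.

\subsection{Assumptions}
A random sequence $\{x_t\}$ has \emph{order} $a$ if there is a dominating variable
$X\ge0$ with $\BE X^a<\infty$ and $\BP(\|x_t\|>u)\le\BP(X>u)$ for all $t,u$. For
identically distributed terms, this means $\BE\|x_1\|^a<\infty$. Two sequences are
\emph{separated} if, for some $\ell$, the variables $x_s$ and $y_t$ are independent
whenever $|s-t|\ge\ell$. Let $a,b,c\in[1,\infty)$.

\begin{itemize}
\item[\textbf{B1}] The noises are i.i.d., independent of $\{\psi_t\}$, and
$\BE|W_1|^b<\infty$. Their mean is denoted by $\mu$.
\item[\textbf{B2}] $\{\psi_t\}$ has order $a$ and $\{\varphi_t\}$ has order $c$.
\item[\textbf{B3}] Almost surely, $\|\bar\psi_n\|\,(\|\bar\varphi_n\|+|\mu|)\to0$.
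\item[\textbf{B4}] Almost surely, $V_n$ and $R_n$ are invertible for large $n$, and
$\|V_n^{-1}\|$, $\|R_n\|$, $\|R_n^{-1}\|$ are $O(1)$.
\end{itemize}
Thus B3 is a centering condition and B4 is an excitation condition. The regressors
may depend on the noises.

\subsection{Relation to the earlier assumptions}\label{sec:compare}
Assumptions A1--A5 of \cite{rps} imply B1--B4 for all $a,b,c<4$. Indeed, B1 and B4
are immediate, and B2 follows from Markov's inequality. Splitting into $\ell$
independent subsequences shows that $\bar\psi_n-\BE\bar\psi_n$ and
$\bar\varphi_n-\BE\bar\varphi_n$ are a.s.\ $o(n^{-\gamma})$ for every $\gamma<1/2$.
Furthermore, A3 gives $\mu\,\BE\psi_t=0$. By A4,
$\BE\psi_s\,\BE\varphi_t\tr=0$ for $|s-t|\ge\ell$, so
$\BE\bar\psi_n\,\BE\bar\varphi_n\tr\to0$. Hence B3 holds, and
$\mu\bar\psi_n=o(n^{-\gamma})$ a.s.\ for every $\gamma<1/2$.

\section{The Residual-Permuted Sums Algorithm}
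We recall the construction of \cite{rps}. Fix integers $m>q>0$ and put $p=1-q/m$.
Let $\sigma_{1,n},\dots,\sigma_{m-1,n}$ be independent uniform permutations of
$[n]$, let $\sigma_{0,n}$ be the identity, and define
\[
 S_i(\theta)\doteq R_n^{-1/2}\,\frac1n\sum_{t=1}^n\psi_t
 \big(Y_{\sigma_{i,n}(t)}-\varphi_{\sigma_{i,n}(t)}\tr\theta\big).
\]
The region $\Cn$ consists of those $\theta$ for which $\|S_i(\theta)\|$ exceeds
$\|S_0(\theta)\|$ for at least $q$ indices $i\in[m-1]$, with ties broken at random.
Its radius is
\[
 D_n\doteq\sup\{\|\theta-\theta^*\|:\theta\in\Cn\},\qquad \sup\emptyset\doteq0 .
\]
Uniform strong consistency means that $D_n\to0$ a.s.

\subsection{Exact coverage and the choice of permutations}
If $R_n$ and $\{\psi_t\}$ are jointly independent of the i.i.d.\ noises, then
$\BP(\theta^*\in\Cn)=p$ \cite[Theorem 1]{rps}. This does not depend on how the
permutations for different $n$ are related. We always take the whole family of
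permutations to be independent of the data. Unless stated otherwise, its coupling
over $n$ is arbitrary.

Two couplings are of special interest. The permutations are \emph{fresh} if they
are independent over $n$, as in \cite[Lemma 1]{rps}. They are \emph{nested} if,
independently for each $i$, they follow the Chinese restaurant process
\cite{pitman}. In this process, $\sigma_k$ is obtained from $\sigma_{k-1}$ by
drawing $J_k$ uniformly from $[k]$, independently of the past. If $J_k=k$, set
$\sigma_k(k)=k$. Otherwise, set $\sigma_k(J_k)=k$ and
$\sigma_k(k)=\sigma_{k-1}(J_k)$. All other values are kept. Each $\sigma_k$ is
uniform.

\section{Strong Consistency of RPS Regions}
We first study permuted sums, then relate them to the size of the region, and then
prove the theorems.

\subsection{Permutation lemmas}
We use three known facts about $F=\sum_s f_{s\sigma(s)}$, where $\sigma$ is a
uniform permutation of $[n]$ and $(f_{st})$ is a real array with $|f_{st}|\le\tau$.
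By \cite[Theorem 4.3]{bdr}, with $\vartheta=\frac52\log3-\frac23$ and $u>0$,
\begin{equation}\label{eq:bern}
 \BP(|F-\BE F|\ge u)\le4\exp\Big(-\frac{u^2}
 {16(\vartheta n^{-1}\sum_{s,t}f_{st}^2+\tau u/3)}\Big).
\end{equation}
Let $\tilde f$ be the orthogonal projection of $f$ onto the arrays with zero row
and column sums, so that $|\tilde f_{st}|\le4\tau$. By \cite{hoeffding},
$\varsigma^2\doteq\Var F=(n-1)^{-1}\sum_{s,t}\tilde f_{st}^2$. Finally,
\cite[eq.\ (4.1)]{cfs} applied to $\tilde f$ gives, if $\varsigma>0$,
\begin{equation}\label{eq:cfs}
 \frac{\BP(F-\BE F\ge x\varsigma)}{1-\Phi(x)}=1+O(1)(1+x^3)\frac\tau\varsigma,
 \qquad 0\le x\le\Big(\frac{\varsigma}{4\tau}\Big)^{1/3},
\end{equation}
where $\Phi$ is the standard normal distribution function and $O(1)$ is
universally bounded.

For vector sequences $\{x_t\}$ and $\{y_t\}$, put $w_{st}\doteq\|x_s\|\|y_t\|$ and
\[
 H_n(h)\doteq\frac1n\#\{(s,t)\in[n]^2:w_{st}>h\},\qquad
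 T_n\doteq\sum_{s=1}^nx_sy_{\sigma(s)}\tr-n\bar x_n\bar y_n\tr .
\]
A pair $(s,t)$ is \emph{used} if $\sigma(s)=t$. Thus $H_n(h)$ is the expected
number of used pairs with $w_{st}>h$.

If $\{x_t\}$ has order $\nu$, then $\sum_t\|x_t\|^\nu t^{-1-\eta}$ has finite mean
for each $\eta>0$, and so
\begin{equation}\label{eq:emp}
 \frac1n\sum_{t\le n}\|x_t\|^\nu\le n^{o(1)}\qquad\text{a.s.}
\end{equation}
If both sequences satisfy this bound, then for $\tau>0$ and $0\le j\le\nu$,
\begin{equation}\label{eq:trunc}
 \frac1n\sum_{s,t\le n}w_{st}^j\,\BI(w_{st}>\tau)\le n^{1+o(1)}\tau^{j-\nu}.
\end{equation}
For $j\ge\nu$, the same estimate holds with $\BI(w_{st}\le\tau)$.

The first lemma shows that $T_n$ is large essentially when a single term is large.
The splitting by size goes back to Erd\H os \cite{erdos}, who used it for
independent sums.

\begin{lemma}\label{lem:jump}
Let $1/2<\rho\le1$ and $1/\rho<\nu\le2$. Let $\{x_t\}$, $\{y_t\}$ be deterministic
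sequences satisfying the bound in \eqref{eq:emp}. There is an integer $L$ such
that, for every $\varepsilon>0$ and all large $n$,
\[
 \tfrac12H_n(2\varepsilon n^\rho)-n^{-2}\le\BP(\|T_n\|>\varepsilon n^\rho)
 \le H_n\big(\varepsilon n^\rho/(2L)\big)+n^{-2}.
\]
\end{lemma}

\begin{proof}
Put $\beta=\nu\rho-1>0$ and $\tau=n^{\rho-\beta/4}$. As $\nu\le2$, the right side
of \eqref{eq:trunc} is at most $n^{-\beta/3}\tau^j$ for large $n$. Call a pair
\emph{large} if $w_{st}>\tau$. There are at most $n^{1-\beta/3}$ large pairs. Let
$T''$ be the sum of $x_sy_t\tr$ over the used large pairs, and let $T'=T_n-T''$.

Since $\BE T_n=0$, \eqref{eq:trunc} with $j=1$ gives $\|\BE T'\|\le\tau$. Each
entry of $T'-\BE T'$ is a centered permuted sum with $|f_{st}|\le\tau$ and, by the
case $j=2$, with $n^{-1}\sum f_{st}^2\le\tau^2$. By \eqref{eq:bern},
$\BP(\|T'\|>\varepsilon n^\rho/2)$ decays faster than any power of $n$. In
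particular, it is eventually at most $n^{-2}/2$.

\emph{i) Upper bound}: Take $L>6/\beta$. For $n\ge2L$, any $L$ distinct pairs are
all used with probability at most $(2/n)^L$. Hence $L$ or more large pairs are used
with probability at most $(2n^{-\beta/3})^L\le n^{-2}/2$, for large $n$. If fewer
are used and $\|T''\|>\varepsilon n^\rho/2$, then some used pair has
$w_{st}>\varepsilon n^\rho/(2L)$. This has probability at most
$H_n(\varepsilon n^\rho/(2L))$.

\emph{ii) Lower bound}: Fix a pair with $w_{st}>2\varepsilon n^\rho$. For large $n$
it is a large pair. It is used with probability $1/n$. Given this, any other pair
is used with probability at most $1/(n-1)$. So it is the only used large pair with
probability at least
\[
 \frac1n\Big(1-\frac{n^{1-\beta/3}}{n-1}\Big)\ge\frac1{2n}.
\]
These events are disjoint for different pairs, and each of them implies
$\|T''\|>2\varepsilon n^\rho$. Summing their probabilities and removing the event
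$\{\|T'\|>\varepsilon n^\rho/2\}$ proves the claim.
\end{proof}

Call a nonnegative sequence $\{u_n\}$ \emph{$q$-summable} if $\sum_nu_n^q<\infty$.
A sum of two such sequences is $q$-summable. The next lemma is the source of the
exponent \eqref{eq:kappa}.

\begin{lemma}\label{lem:count}
Let $\{x_t\}$ and $\{y_t\}$ have orders $a$ and $b$, and let $\kappa=\kappa(a,b)$.
\begin{itemize}
\item[(i)] If $\rho>\kappa$, there is $\delta>0$ such that a.s., for every
$\varepsilon>0$, $H_n(\varepsilon n^\rho)\le n^{-1/q-\delta}$ for all large $n$.
\item[(ii)] If the sequences are separated, then a.s.\ $H_n(\varepsilon n^\kappa)$
is $q$-summable for every $\varepsilon>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry, let $b\le a$, so that $a\kappa=a/b+1/q$. Since
$\sum_t\BP(\|y_t\|^b>t)<\infty$, a.s.\ $\max_{t\le n}\|y_t\|\le n^{1/b}$ for all
large $n$. For such $n$, all $s,t\le n$ and all $h>0$,
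\begin{equation}\label{eq:key}
 w_{st}>hn^\kappa\quad\Longrightarrow\quad
 \|x_s\|^a\|y_t\|^b=w_{st}^a\|y_t\|^{b-a}>h^an^{1+1/q}.
\end{equation}
Take $h=\varepsilon n^{\rho-\kappa}$, sum over the pairs, and apply \eqref{eq:emp}
with the exponents $a$ and $b$. This gives
$H_n(\varepsilon n^\rho)\le n^{-1/q-a(\rho-\kappa)+o(1)}$, which proves (i).

For (ii), by monotonicity it is enough to treat a fixed $\varepsilon$. Put
$\eta=\varepsilon^a/4$ and
\[
 U_N\doteq\#\{(s,t)\in[N]^2:\|x_s\|^a\|y_t\|^b>\eta N^{1+1/q}\}.
\]
By \eqref{eq:key}, for large $N$,
\[
 \sum_{N/2<n\le N}H_n(\varepsilon n^\kappa)^q\le N(2U_N/N)^q
 =(2N^{1/q-1}U_N)^q .
\]
It is therefore enough to prove $\sum_NN^{1/q-1}\BE U_N<\infty$. Let $X$ and $Z$ be
independent dominating variables of the two sequences. Pairs with $|s-t|\ge\ell$
have independent factors. For each of the at most $2\ell N$ other pairs, we use
$1+1/q\ge2/q$ and a union bound. We obtain
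\begin{align*}
 N^{1/q-1}\BE U_N\le{}&N^{1+1/q}\,\BP(X^aZ^b>\eta N^{1+1/q})\\
 &+2\ell N^{1/q}\big[\BP(X^a>\sqrt\eta N^{1/q})+\BP(Z^b>\sqrt\eta N^{1/q})\big].
\end{align*}
For $\xi\ge0$ and $\alpha>0$, summing a geometric series gives
$\sum_NN^\alpha\BP(\xi>N^\alpha)\le\BE\xi/(1-2^{-\alpha})$. As $X^aZ^b$, $X^a$ and
$Z^b$ are integrable, all three terms are summable over $N$.
\end{proof}

For i.i.d.\ data the value of $\varepsilon$ is immaterial. The proof uses dyadic
blocks, as is usual for sums of products, cf.\ \cite{zhang}.

\begin{lemma}\label{lem:dich}
Let the pairs $(x_t,y_t)$ be i.i.d., and let $\rho>0$. Then
$\sum_nH_n(\varepsilon n^\rho)^q$ either converges a.s.\ for all $\varepsilon>0$,
or diverges a.s.\ for all $\varepsilon>0$.
\end{lemma}

\begin{proof}
If the second alternative fails, then by monotonicity the series converges with
positive probability for some fixed $\varepsilon=A$. For a finite index set $I$,
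let
\[
 U_N(I)\doteq N^{1-q}\big(\#\{(s,t)\in I^2:w_{st}>A(2N)^\rho\}\big)^q .
\]
With $I_N=\{N/2+1,\dots,N\}$, we have
$\sum_{N\le n<2N}H_n(An^\rho)^q\ge2^{-q}U_N(I_N)$. The variables $U_N(I_N)$ are
independent, so the zero-one law and the three-series theorem give
$\sum_N\BE\min(1,U_N(I_N))<\infty$.

Fix $j\ge1$ and, for $N\ge4$, cut $[2^jN]$ into $2^{j+2}$ blocks of length $N/4$.
Each pair in $[2^jN]^2$ lies in $I^2$ for some union $I$ of two distinct blocks.
The number of these unions does not depend on $N$, and each $U_N(I)$ has the law of
$U_N(I_N)$. Hence $\sum_NU_N([2^jN])<\infty$ a.s. With
$\varepsilon_j=2^{(2-j)\rho}A$,
\[
 \sum_{2^{j-1}N<n\le2^jN}H_n(\varepsilon_jn^\rho)^q\le2^jU_N([2^jN]).
\]
Since $\varepsilon_j\to0$, the first alternative holds.
\end{proof}

\subsection{The center and the shape of the region}
Let $\hat\theta_n\doteq V_n^{-1}\frac1n\sum_t\psi_tY_t$. Suppressing $n$, define
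for $i\in[m-1]$
\begin{align*}
 Q_i&\doteq\frac1n\sum_t\psi_t\varphi_{\sigma_{i,n}(t)}\tr,&
 K_i&\doteq R_n^{-1/2}Q_iV_n^{-1}R_n^{1/2},\\
 g_i&\doteq\frac1n\sum_t\psi_tW_{\sigma_{i,n}(t)},&
 \zeta_i&\doteq R_n^{-1/2}\big(g_i-Q_i(\hat\theta_n-\theta^*)\big).
\end{align*}
As in \cite{sps,volpe}, we use the coordinates
$z=R_n^{-1/2}V_n(\theta-\hat\theta_n)$. Then
\[
 S_0(\theta)=-z,\qquad S_i(\theta)=\zeta_i-K_iz,\qquad
 S_i(\theta^*)=R_n^{-1/2}g_i .
\]

\begin{lemma}\label{lem:geo}
Let $h>0$ and $0<k<1$.
\begin{itemize}
\item[(i)] If $\|K_i\|\le k$ and $\|\zeta_i\|\le h$ for all but at most $q-1$
indices, then $\|z\|\le h/(1-k)$ on $\Cn$.
\item[(ii)] If $\|K_i\|\le k$ and $\|\zeta_i\|\ge h$ for all $i\in[q]$, then $\Cn$
contains every $\theta$ with $\|z\|<h/(1+k)$.
\item[(iii)] If $\|S_i(\theta^*)\|\ge h$ for all $i\in[q]$ and
$\|S_0(\theta^*)\|\le h/12$, then $D_n\ge4^{-q-1}h/\|R_n^{-1/2}V_n\|$.
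\item[(iv)] There is $k_0=k_0(d,q)$ such that $\Cn$ is unbounded if $\|K_i\|>k_0$
for all $i\in[q]$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) A point of $\Cn$ satisfies $\|z\|\le\|\zeta_i-K_iz\|$ for $q$ indices. One of
them is not exceptional, so $\|z\|\le h+k\|z\|$.

(ii) For such $z$, we have $\|\zeta_i-K_iz\|\ge h-k\|z\|>\|z\|$ for all $i\in[q]$.

(iii) Let $z^*$ correspond to $\theta^*$, fix a unit vector $e$, and put
$z_j=z^*+4^{-j}he$ for $j\in[q+1]$. Then $\|z_j\|\le h/3$. If
$\|\zeta_i-K_iz_j\|\le\|z_j\|$ for an $i\in[q]$, then
\[
 \tfrac23\|S_i(\theta^*)\|\le4^{-j}h\|K_ie\|\le\tfrac43\|S_i(\theta^*)\|.
\]
For each $i$, this holds for at most one $j$. So for some $j$ it holds for no
$i\in[q]$, and this $z_j$ corresponds to a point of $\Cn$.

(iv) There are unit vectors $v_i$ with $\|K_ie\|\ge\|K_i\|\,|v_i\tr e|$ for all
$e$. Choose $k_0$ so that a uniform unit vector $e$ has
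$\BP(|e_1|<1/k_0)<1/q$. By the union bound, some unit $e$ has $\|K_ie\|>1$ for all
$i\in[q]$. Then $z=ue$ corresponds to a point of $\Cn$ for all large $u$.
\end{proof}

Put $\lambda_n\doteq\sqrt{\log n/n}$.

\begin{lemma}\label{lem:center}
Assume B1, B2, B4, and $\mu\bar\psi_n=o(h_n)$ a.s. Then $\hat\theta_n-\theta^*$ and
$\bar\psi_n\bar W_n$ are a.s.\ $o(h_n)$ in both of the following cases:
\begin{itemize}
\item[(i)] $h_n=n^{\rho-1}$, where $1/2<\rho\le1$ and $\min(a,b)>1/\rho$;
\item[(ii)] $h_n=\lambda_n$, $\min(a,b)>2$, and $\bar\psi_n=O(1)$ a.s.
\end{itemize}
\end{lemma}

\begin{proof}
By B1, $E_n\doteq\sum_{t\le n}\psi_t(W_t-\mu)$ is a martingale. For
$1<\nu\le\min(a,b)$, the Burkholder--Davis--Gundy inequality gives
$\BE\max_{n\le N}\|E_n\|^\nu=O(N^{\max(1,\nu/2)})$. Apply Markov's inequality and
the Borel--Cantelli lemma over $N$. In case (i), with $\nu=\min(a,b,2)$, we get
$E_n=o(n^{\rho'})$ for any $\rho'\in(1/\nu,\rho)$. In case (ii), with $\nu>2$, we
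get $E_n=o(n\lambda_n)$, because $\sum_{N\ge2}(\log N)^{-\nu/2}<\infty$. The same
bounds hold for $n(\bar W_n-\mu)$. Finally,
\[
 \hat\theta_n-\theta^*=V_n^{-1}(E_n/n+\mu\bar\psi_n),\qquad
 \bar\psi_n\bar W_n=\mu\bar\psi_n+\bar\psi_n(\bar W_n-\mu),
\]
and in case (i) we have $\|\bar\psi_n\|\le n^{o(1)}$ by \eqref{eq:emp}.
\end{proof}

\subsection{Strong consistency}
Let $H_n^\varphi$ and $H_n^W$ denote $H_n$ for $(x,y)=(\psi,\varphi)$ and
$(x,y)=(\psi,W)$. Given $\gamma\in[0,1/2)$, put $\rho=1-\gamma$ and
\[
 \Lambda(\varepsilon)\doteq\sum_nH_n^\varphi(\varepsilon n)^q
 +\sum_nH_n^W(\varepsilon n^\rho)^q .
\]

\begin{theorem}\label{thm:crit}
Assume B1--B4 with $\min(a,b)>1/\rho$ and $c>1$, and let
$\mu\bar\psi_n=o(n^{-\gamma})$ a.s.
\begin{itemize}
\item[(i)] If $\Lambda(\varepsilon)<\infty$ a.s.\ for all $\varepsilon>0$, then
$n^\gamma D_n\to0$ a.s.
\end{itemize}
Suppose further that the permutations are fresh and that $\|V_n\|=O(1)$ a.s.
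\begin{itemize}
\item[(ii)] If $\Lambda(\varepsilon)=\infty$ a.s.\ for all $\varepsilon>0$, then
$\limsup n^\gamma D_n=\infty$ a.s. If the first series diverges a.s.\ for all
$\varepsilon>0$, then a.s.\ $\Cn$ is unbounded for infinitely many $n$.
\item[(iii)] If the pairs $(\psi_t,\varphi_t)$ are i.i.d., then $n^\gamma D_n\to0$
a.s.\ if and only if $\Lambda(1)<\infty$ a.s. Otherwise,
$\limsup n^\gamma D_n=\infty$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
Fix the data outside a null set, and write $\BP_\sigma$ for probability over the
permutations. Constants $C$ may depend on the data, but not on $n$, $\varepsilon$
or $A$.

Suppose that index $i$ is called \emph{marked} at time $n$ when $\sigma_{i,n}$ lies
in a given set of permutations of probability $u_n$. Then $q$ or more indices are
marked with probability at most $\binom{m-1}{q}u_n^q$, while all $i\in[q]$ are
marked with probability $u_n^q$. The Borel--Cantelli lemmas give, almost surely:
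\begin{itemize}
\item[(M1)] if $\{u_n\}$ is $q$-summable, then eventually at most $q-1$ indices are
marked;
\item[(M2)] if it is not, and the permutations are fresh, then infinitely often all
$i\in[q]$ are marked.
\end{itemize}
By \eqref{eq:emp}, Lemma~\ref{lem:jump} applies to
$T_n=n(Q_i-\bar\psi_n\bar\varphi_n\tr)$ with exponent $1$, and to
$T_n=n(g_i-\bar\psi_n\bar W_n)$ with exponent $\rho$. Here
$\bar\psi_n\bar\varphi_n\tr\to0$ by B3. By Lemma~\ref{lem:center}, both
$\bar\psi_n\bar W_n$ and $\hat\theta_n-\theta^*$ are $o(n^{-\gamma})$.

(i) By Lemma~\ref{lem:jump}, the sequences $\BP_\sigma(\|Q_1\|>\varepsilon)$ and
$\BP_\sigma(\|g_1\|>\varepsilon n^{-\gamma})$ are $q$-summable. Mark $i$ if
$\|Q_i\|>\varepsilon$ or $\|g_i\|>\varepsilon n^{-\gamma}$. For large $n$, B4 shows
that unmarked indices have $\|K_i\|\le C\varepsilon$ and
$\|\zeta_i\|\le C\varepsilon n^{-\gamma}$. For small $\varepsilon$, (M1) and
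Lemma~\ref{lem:geo}(i) give $\limsup n^\gamma D_n\le C\varepsilon$. Now let
$\varepsilon\to0$ along a sequence.

(ii) By monotonicity, one of the two series diverges for all $\varepsilon$. Let
$A>0$. If it is the first one, Lemma~\ref{lem:jump} and (M2) show that infinitely
often $\|Q_i\|>A$ for all $i\in[q]$. As $V_n$ is bounded, $\|Q_i\|\le C\|K_i\|$, so
Lemma~\ref{lem:geo}(iv) applies when $A$ is large. If it is the second one, then
infinitely often $\|g_i\|>An^{-\gamma}$ for all $i\in[q]$. Since
$S_0(\theta^*)=o(n^{-\gamma})$, Lemma~\ref{lem:geo}(iii) gives
$\limsup n^\gamma D_n\ge A/C$, and $A$ is arbitrary.

(iii) By B1, the pairs $(\psi_t,W_t)$ are also i.i.d. Applying Lemma~\ref{lem:dich}
to both series shows that the hypothesis of (i) or that of (ii) holds.
\end{proof}

We can now state the main result. Strong consistency is the case $\gamma=0$, in
which the condition on $\mu\bar\psi_n$ is already part of B3.

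\begin{theorem}\label{thm:main}
Let $a,b,c>1$ and $0\le\gamma<1/2$, and consider the condition
\begin{equation}\label{eq:main}
 \kappa(a,c)\le1\qquad\text{and}\qquad\kappa(a,b)\le1-\gamma .
\end{equation}
\begin{itemize}
\item[(i)] Assume B1--B4, \eqref{eq:main}, and $\mu\bar\psi_n=o(n^{-\gamma})$ a.s.
If $\kappa(a,c)=1$, assume also that $\{\psi_t\}$ and $\{\varphi_t\}$ are
separated. Then $n^\gamma D_n\to0$ a.s.
\item[(ii)] If \eqref{eq:main} fails, then for every $d$ there is a system
satisfying B1--B4, with i.i.d.\ zero-mean triples $(\psi_t,\varphi_t,W_t)$,
$R_n=I$ and $V_n\to V\succ0$, for which fresh permutations give
$\limsup n^\gamma D_n=\infty$ a.s.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Condition \eqref{eq:main} implies $\min(a,b)>1/\rho$. The sequences
$\{\psi_t\}$ and $\{W_t\}$ are separated by B1. Lemma~\ref{lem:count} gives
$\Lambda(\varepsilon)<\infty$ a.s.\ for all $\varepsilon$, so
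Theorem~\ref{thm:crit}(i) applies.

(ii) A Pareto variable of index $\alpha$ has tail $u^{-\alpha}$ for $u\ge1$. Let
\begin{equation}\label{eq:example}
 \psi_t=X_te_t,\qquad W_t=\epsilon_tX_t',\qquad\varphi_t=X_t''e_t ,
\end{equation}
where $e_t$ is uniform on the unit sphere, $\epsilon_t$ is a fair sign, and
$X_t,X_t',X_t''$ are Pareto with indices $a'>a$, $b'>b$, $c'>c$. All these
variables are independent. Then B1--B4 hold, and
$V_n\to\BE X_1\,\BE X_1''\,I/d$.

Consider two i.i.d.\ sequences whose norms $\|x_t\|$, $\|y_t\|$ are Pareto with
indices $\alpha\ge\beta$, and let $0<r<\kappa(\alpha,\beta)$. Choose
$0<\eta<1/(q\alpha)$ with $r<\kappa(\alpha,\beta)-2\eta$. The number of $s\le n$
with $\|x_s\|>n^{1/(q\alpha)-\eta}$ is binomial with mean $n^{1-1/q+\alpha\eta}$.
The number of $t\le n$ with $\|y_t\|>n^{1/\beta-\eta}$ is binomial with mean
$n^{\beta\eta}$. By the Chernoff bound and the Borel--Cantelli lemma, a.s.\ these
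numbers are eventually at least $n^{1-1/q}$ and $1$, respectively. Thus, for every
$\varepsilon$,
\begin{equation}\label{eq:div}
 H_n(\varepsilon n^r)\ge n^{-1/q}\quad\text{for all large }n,
\end{equation}
and this sequence is not $q$-summable. The roles of $x$ and $y$ can be exchanged.

If $\kappa(a,c)>1$, choose $a',c'$ with $\kappa(a',c')>1$. By \eqref{eq:div} with
$r=1$ and Theorem~\ref{thm:crit}(ii) with $\gamma=0$, we have $D_n=\infty$
infinitely often.

If $\kappa(a,b)>\rho$, choose $a',b'>1/\rho$ with $\kappa(a',b')>\rho$. When
$\min(a,b)>1/\rho$, this is possible by continuity. Otherwise, fix the larger index
and take the smaller one just above $1/\rho$. The sequences $\{\psi_t\}$ and
$\{W_t\}$ then have orders above $1/\rho$, so \eqref{eq:div} with $r=\rho$ and
Theorem~\ref{thm:crit}(ii) complete the proof.
\end{proof}

For $a=b=c$ and $\gamma=0$, condition \eqref{eq:main} reads $a\ge1+1/q$. Under the
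assumptions of \cite{rps}, Section~\ref{sec:compare} allows $a=b=c$ arbitrarily
close to $4$. Hence, with no additional hypothesis, \cite[Theorem 2]{rps} improves
to $D_n=o(n^{-\gamma})$ a.s.\ for every $\gamma<1/2$.

\subsection{The exact rate for light tails}
For arrays with independent rows, the iterated logarithm is known to give way to a
single logarithm \cite{hu}. The same happens here, and the rank rule contributes a
factor $q^{-1/2}$.

\begin{theorem}\label{thm:log}
Assume the conditions of Theorem~\ref{thm:main}(i) with $\gamma=0$, and let
$\kappa(a,b)<1/2$ and $v\doteq\Var W_1>0$. Suppose that a.s.\ $V_n\to V$,
$R_n\to R$, $\bar\psi_n=O(1)$, $\mu\bar\psi_n=o(\lambda_n)$, and
$\frac1n\sum_{t\le n}(\psi_t-\bar\psi_n)(\psi_t-\bar\psi_n)\tr\to G\succ0$. Then,
for fresh permutations,
\[
 \limsup_{n\to\infty}\sqrt{\frac n{\log n}}\,D_n
 =\sqrt{\frac{2v}q}\;\|V^{-1}R^{1/2}\|\,\|R^{-1/2}G^{1/2}\|\qquad\text{a.s.}
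\]
For any other coupling, ``$\le$'' holds.
\end{theorem}

\begin{proof}
Fix the data outside a null set. Choose $r\in(\kappa(a,b),1/2)$, and put
$\tau=n^r$ and $\nu=\min(a,b)$, so that $\nu>1/r>2$. For a unit vector $e$, let
$u=R^{-1/2}e$ and
\[
 f_{st}=u\tr\psi_sW_t\,\BI(\|\psi_s\||W_t|\le\tau),\qquad
 F=\sum_sf_{s\sigma_{1,n}(s)} .
\]
By Lemma~\ref{lem:count}(i),
$\BP_\sigma(F\ne nu\tr g_1)\le H_n^W(\tau)\le n^{-1/q-\delta}$ for large $n$.

By \eqref{eq:trunc} with $j=1$, the mean of $F$ is
$nu\tr\bar\psi_n\bar W_n+o(\tau)$. This is $o(n\lambda_n)$ by
Lemma~\ref{lem:center}(ii). By \eqref{eq:trunc} with $j=2$, the truncation changes
the array by $o(n)$ in Frobenius norm. The projection of the untruncated array is
$u\tr(\psi_s-\bar\psi_n)(W_t-\bar W_n)$, and projections do not increase distances.
Hence $\varsigma^2=n(v\,u\tr Gu+o(1))$. As $\tau/\varsigma=O(n^{r-1/2})$,
\eqref{eq:cfs} yields, for each fixed $x>0$,
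\begin{equation}\label{eq:md}
 \BP_\sigma(u\tr g_1\ge x\lambda_n)
 =n^{-x^2/(2v\,u\tr Gu)+o(1)}+O(n^{-1/q-\delta}).
\end{equation}

The maximum of $u\tr Gu$ over $e$ is $\|R^{-1/2}G^{1/2}\|^2$. Put
$x_0=\sqrt{2v/q}\,\|R^{-1/2}G^{1/2}\|$ and
$P_n(x)=\BP_\sigma(\|R^{-1/2}g_1\|\ge x\lambda_n)$. If $x>x_0$, then $P_n(x)$ is
$q$-summable, by \eqref{eq:md} and a union bound over a sufficiently fine finite
net of the unit sphere. If $0<x<x_0$, it is not, by \eqref{eq:md} for the
maximizing $e$.

By Lemmas~\ref{lem:jump} and~\ref{lem:count} and B3,
$\BP_\sigma(\|Q_1\|>\varepsilon)$ is $q$-summable. Uniformly on the event
$\{\|Q_i\|\le\varepsilon\}$, Lemma~\ref{lem:center}(ii) gives
\[
 \|K_i\|\le C\varepsilon,\qquad
 \|\zeta_i\|=(1+o(1))\|R^{-1/2}g_i\|+o(\lambda_n).
\]
Also, $\theta-\theta^*=V_n^{-1}R_n^{1/2}z+o(\lambda_n)$. Let $C\varepsilon<1$.

For $x>x_0$, mark $i$ if $\|Q_i\|>\varepsilon$ or
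$\|R^{-1/2}g_i\|\ge x\lambda_n$. By (M1) and Lemma~\ref{lem:geo}(i),
\[
 \limsup D_n/\lambda_n\le\|V^{-1}R^{1/2}\|\,x/(1-C\varepsilon).
\]
For $x<x_0$, mark $i$ if $\|Q_i\|\le\varepsilon$ and
$\|R^{-1/2}g_i\|\ge x\lambda_n$. The marking probability is at least
$P_n(x)-\BP_\sigma(\|Q_1\|>\varepsilon)$, so it is not $q$-summable. For fresh
permutations, (M2) and Lemma~\ref{lem:geo}(ii) give
\[
 \limsup D_n/\lambda_n\ge\|V^{-1}R^{1/2}\|\,x/(1+C\varepsilon).
\]
Let $\varepsilon\to0$ and $x\to x_0$ along sequences.
\end{proof}

\subsection{Nested permutations}
Up to time $n$, fresh permutations use on the order of $n^2$ different pairs,
whereas a nested sequence uses at most $2n$. This removes the need for moments
beyond the first. Put $\langle x\rangle\doteq\limsup_n\frac1n\sum_{t\le n}\|x_t\|$.
For an integer $M$, let $x_t'\doteq x_t\BI(\|x_t\|\le M)$ and
$x_t''\doteq x_t-x_t'$.

We use the following form of Kolmogorov's strong law. If $\xi_k\ge0$ are
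independent, then
\begin{equation}\label{eq:kolm}
 \sum_k\BE\min(1,\xi_k^2/k^2)<\infty\quad\Longrightarrow\quad
 \langle\xi\rangle\le\limsup_n\frac1n\sum_{k\le n}\BE\xi_k\quad\text{a.s.}
\end{equation}
It follows by truncating $\xi_k$ at $k$ and applying the variance criterion.

\begin{theorem}\label{thm:nested}
Assume B1--B4 with $a=b=c=1$. Let $\{\psi_t\}$ and $\{\varphi_t\}$ be separated,
and let
\begin{equation}\label{eq:ui}
 \langle\psi''\rangle+\langle\varphi''\rangle\to0\quad\text{a.s., as }M\to\infty .
\end{equation}
Then, for nested permutations and every $q$, $D_n\to0$ a.s.
\end{theorem}

Condition \eqref{eq:ui} is automatic for stationary sequences, by the ergodic
theorem. It is also automatic for $\ell$-independent ones, by \eqref{eq:kolm} on
each residue class modulo $\ell$.

\begin{proof}
Let $x=\psi$, and let $y$ be $\varphi$, $W$ or $W-\mu$. Define
\[
 F_{st}=\|x_s''\|\|y_t\|+\|x_s\|\|y_t''\|,\qquad
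 \eta_M=\langle x''\rangle\langle y\rangle+\langle x\rangle\langle y''\rangle .
\]
Then $\|x_sy_t\tr-x_s'(y_t')\tr\|\le F_{st}\le2w_{st}$. By \eqref{eq:ui} and B1,
a.s.\ $\langle x\rangle$ and $\langle y\rangle$ are finite and $\eta_M\to0$.

\emph{i) Permuted sums}: Fix $i$, write $\sigma_n=\sigma_{i,n}$, and let
$J_k'=\sigma_k(k)$. Given the past, $J_k'$ is uniform on $[k]$. So each of
$\{J_k\}$ and $\{J_k'\}$ is an independent sequence. Every pair used by $\sigma_n$
equals $(J_k,k)$ or $(k,J_k')$ for some $k\le n$, hence
\begin{equation}\label{eq:nest}
 \sum_{s\le n}F_{s\sigma_n(s)}\le\sum_{k\le n}(F_{J_kk}+F_{kJ_k'}).
\end{equation}
Let $X$ and $Z$ be independent dominating variables of $x$ and $y$. On the event
$|J_k-k|\ge\ell$ we use separation. The complement has probability at most
$\ell/k$, and there we use $\min(1,u^2)\le\sqrt u$ and the Cauchy--Schwarz
inequality. This gives
\[
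 \BE\min(1,F_{J_kk}^2/k^2)\le\BE\min\big(1,(2XZ/k)^2\big)
 +\frac\ell k\Big(\frac{2\,\BE X\,\BE Z}k\Big)^{1/2}.
\]
The right side is summable, because $\sum_k\min(1,u^2/k^2)\le2u$ for $u\ge0$. So,
for almost all data, \eqref{eq:kolm} applies conditionally and yields
\[
 \limsup_n\frac1n\sum_{k\le n}F_{J_kk}
 \le\limsup_n\frac1n\sum_{k\le n}\frac1k\sum_{s\le k}F_{sk}\le\eta_M .
\]
The same argument applies to $F_{kJ_k'}$. For the bounded parts, \eqref{eq:bern}
and the Borel--Cantelli lemma give
\[
 \frac1n\sum_{s\le n}x_s'(y_{\sigma_n(s)}')\tr-\bar x_n'(\bar y_n')\tr\to0
 \quad\text{a.s.}
\]
Moreover, $\limsup\|\bar x_n\bar y_n\tr-\bar x_n'(\bar y_n')\tr\|\le\eta_M$.
Together with \eqref{eq:nest}, this shows $\limsup\|T_n\|/n\le3\eta_M$, and so
$T_n/n\to0$. As $\bar\psi_n$ is bounded and $\bar W_n\to\mu$, B3 gives $Q_i\to0$
and $g_i\to0$ a.s.

\emph{ii) Reference sum}: Take $y=W-\mu$ and condition on $\{\psi_t\}$. The
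variables $F_{kk}$ are then independent. They satisfy the condition in
\eqref{eq:kolm} a.s., since
$\BE\min(1,F_{kk}^2/k^2)\le\BE\min(1,(2XZ/k)^2)$. So their averages have upper
limit at most $\eta_M$. The bounded, independent, centered terms
$x_t'(y_t'-\BE y_1')$ average to zero, and $|\BE y_1'|\le\langle y''\rangle$.
Hence
\[
 \limsup_n\Big\|\frac1n\sum_{t\le n}\psi_t(W_t-\mu)\Big\|\le2\eta_M .
\]
Letting $M\to\infty$ and using B3 and B4, we get $\hat\theta_n\to\theta^*$ a.s.

Thus $K_i\to0$ and $\zeta_i\to0$ for all $i$, and Lemma~\ref{lem:geo}(i) completes
the proof.
\end{proof}

The first moment of the noise cannot be dropped. Let $d=1$ and $R_n=1$, let
$\psi_t=\varphi_t$ be i.i.d.\ fair signs, and let the noise have a density and
$\BE|W_1|=\infty$. By the converse of the strong law, $\hat\theta_n$ is a.s.\
unbounded. Each $\zeta_i$ is a nonzero linear form in the noises, unless
$\sigma_{i,n}$ maps the vector of signs to itself or to its negative. These
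exceptions have summable conditional probabilities. So eventually all
$\zeta_i\ne0$, hence $\hat\theta_n\in\Cn$, and consistency fails under every
coupling.

\section{Ellipsoidal Outer-Approximation}
The outer ellipsoid of \cite{rps} is $\On\doteq\{\theta:\|z\|^2\le r_n\}$. Here
$r_n$ is the $q$th largest of the optimal values of $m-1$ semidefinite programs,
and an infeasible program has value $\infty$. Written as an inequality between
quadratic functions, the $i$th program is
\begin{equation}\label{eq:sdp}
 \min_{\Gamma\in\mathbb R,\ \omega\ge0}\Gamma\quad\text{s.t.}\quad
 \|z\|^2\le\Gamma+\omega\big(\|z\|^2-\|\zeta_i-K_iz\|^2\big)
 \quad\text{for all }z\in\mathbb R^d .
\end{equation}

\begin{theorem}\label{thm:eoa}
Theorems~\ref{thm:crit}--\ref{thm:nested} hold with $\On$ in place of $\Cn$, with
the same constant in Theorem~\ref{thm:log}.
\end{theorem}

\begin{proof}
At a point of $\Cn$, the bracket in \eqref{eq:sdp} is nonpositive for $q$ indices.
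So $\Cn\subseteq\On$, and all lower bounds carry over. The upper bounds used the
definition of $\Cn$ only through Lemma~\ref{lem:geo}(i), so it remains to prove
that statement for $\On$. If $\|K_i\|\le k<1$ and $\|\zeta_i\|\le h$, then by
convexity
\[
 \|\zeta_i-K_iz\|^2\le(h+k\|z\|)^2\le\frac{h^2}{1-k}+k\|z\|^2 .
\]
Hence $\omega=1/(1-k)$ and $\Gamma=h^2/(1-k)^2$ are feasible in \eqref{eq:sdp}. If
this holds for all but at most $q-1$ indices, then $r_n\le h^2/(1-k)^2$.
\end{proof}

\section{Examples}
We illustrate the results on two systems. The first is the FIR system from the
first experiment of \cite{rps}, where $\psi_t=\varphi_t$, $R_n=V_n$, $v=1$ and
$q=1$. Its input is a Gaussian moving average with variance $2.01875$ and lag-one
covariance $1.4125$. Thus $G=R=V$, and the smallest eigenvalue of $V$ is $0.60625$.
For fresh permutations, both the region and its outer ellipsoid satisfy
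\[
 \limsup_{n\to\infty}\sqrt{n/\log n}\;D_n=\sqrt{2/0.60625}\approx1.82
 \qquad\text{a.s.}
\]

The second is the system \eqref{eq:example} with all three Pareto indices equal to
$3/2$, at confidence level $0.9$. With $(m,q)=(10,1)$, we have
$\kappa(3/2,3/2)=4/3$, and fresh permutations make the region unbounded infinitely
often. With $(m,q)=(30,3)$, we have $\kappa(3/2,3/2)=8/9$, and their radius is
$o(n^{-\gamma})$ for every $\gamma<1/9$ and for no $\gamma>1/9$. So two
implementations with the same exact coverage can differ in whether they are
strongly consistent. With nested permutations, both are strongly consistent.

\section{Conclusions}
We have determined the moment conditions under which RPS regions and their outer
ellipsoids shrink almost surely, together with the corresponding rates. For fresh
permutations, the critical common moment order is $1+1/q$, so it depends on the
integer $q$ and not only on the confidence level. For heavy-tailed data, the
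results suggest two remedies that preserve exact coverage: increase $m$ and $q$
proportionally, or update the permutations recursively, in which case first moments
suffice.

\begin{thebibliography}{99}
\bibitem{sps} B.~Cs.~Cs\'aji, M.~C.~Campi, and E.~Weyer, ``Sign-Perturbed Sums: A
new system identification approach for constructing exact non-asymptotic confidence
regions in linear regression models,'' \emph{IEEE Trans. Signal Process.}, vol.~63,
pp.~169--181, 2015.
\bibitem{dp} S.~Kolumb\'an, I.~Vajk, and J.~Schoukens, ``Perturbed datasets methods
for hypothesis testing and structure of corresponding confidence sets,''
\emph{Automatica}, vol.~51, pp.~326--331, 2015.
\bibitem{weyer} E.~Weyer, M.~C.~Campi, and B.~Cs.~Cs\'aji, ``Asymptotic properties
of SPS confidence regions,'' \emph{Automatica}, vol.~82, pp.~287--294, 2017.
\bibitem{volpe} V.~Volpe, B.~Cs.~Cs\'aji, A.~Car\`e, E.~Weyer, and M.~C.~Campi,
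``Sign-Perturbed Sums (SPS) with instrumental variables for the identification of
ARX systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{sc1} Sz.~Szentp\'eteri and B.~Cs.~Cs\'aji, ``Sample complexity of the
Sign-Perturbed Sums method,'' arXiv:2409.01243, 2024.
\bibitem{sc2} Sz.~Szentp\'eteri and B.~Cs.~Cs\'aji, ``Finite sample analysis of
distribution-free confidence ellipsoids for linear regression,'' arXiv:2409.08801,
2024.
\bibitem{rps} Sz.~Szentp\'eteri and B.~Cs.~Cs\'aji, ``Finite-sample identification
of linear regression models with Residual-Permuted Sums,'' arXiv:2406.05440, 2024.
\bibitem{sep} Sz.~Szentp\'eteri, P.~Kov\'acs, and B.~Cs.~Cs\'aji, ``Non-asymptotic
confidence regions for separable nonlinear models,'' arXiv:2610.39549, 2026.
\bibitem{wen} K.~Wen, T.~Wang, and Y.~Wang, ``Residual permutation test for
regression coefficient testing,'' \emph{Ann. Statist.}, vol.~53, 2025.
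\bibitem{frolov} A.~N.~Frolov, ``On combinatorial strong law of large numbers and
rank statistics,'' \emph{Vestnik St. Petersburg Univ. Math. Mech. Astron.}, vol.~7,
no.~3, pp.~490--499, 2020.
\bibitem{cuzick} J.~Cuzick, ``A strong law for weighted sums of i.i.d.\ random
variables,'' \emph{J. Theoret. Probab.}, vol.~8, pp.~625--641, 1995.
\bibitem{bai} Z.~D.~Bai and P.~E.~Cheng, ``Marcinkiewicz strong laws for linear
statistics,'' \emph{Statist. Probab. Lett.}, vol.~46, pp.~105--112, 2000.
\bibitem{pitman} J.~Pitman, \emph{Combinatorial Stochastic Processes}. Springer,
2006.
\bibitem{bdr} B.~Bercu, B.~Delyon, and E.~Rio, \emph{Concentration Inequalities for
Sums and Martingales}. Springer, 2015.
\bibitem{hoeffding} W.~Hoeffding, ``A combinatorial central limit theorem,''
\emph{Ann. Math. Statist.}, vol.~22, pp.~558--566, 1951.
\bibitem{cfs} L.~H.~Y.~Chen, X.~Fang, and Q.-M.~Shao, ``From Stein identities to
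moderate deviations,'' \emph{Ann. Probab.}, vol.~41, pp.~262--293, 2013.
\bibitem{erdos} P.~Erd\H os, ``On a theorem of Hsu and Robbins,'' \emph{Ann. Math.
Statist.}, vol.~20, pp.~286--291, 1949.
\bibitem{zhang} C.-H.~Zhang, ``Strong law of large numbers for sums of products,''
\emph{Ann. Probab.}, vol.~24, pp.~1589--1615, 1996.
\bibitem{hu} T.-C.~Hu and N.~C.~Weber, ``On the rate of convergence in the strong
law of large numbers for arrays,'' \emph{Bull. Austral. Math. Soc.}, vol.~45,
pp.~479--482, 1992.
\end{thebibliography}
\end{document}
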